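# One preconditioner for all right-hand sides: a modulus-based iteration with a polylogarithmic convergence bound for linear complementarity problems of $H_+$-matrices

Claude

*Autonomous unpublished manuscript*

**Abstract:** Recent preconditioners for modulus-based iterations depend on both the matrix $A$ and the vector $q$ of the linear complementarity problem (LCP). We show that a preconditioner built from $A$ alone can reduce the iteration count exponentially. Let $A$ be an $H_+$-matrix of order $n$ with $m$ nonzero entries, let $\rho<1$ bound the Jacobi spectral radius of its comparison matrix, and put $J=1+\lceil\log_2\frac1{1-\rho}\rceil$. For symmetric $A$, we construct a rectangular preconditioner whose rows are walks in a graph associated with $A$. For every $q$ and every nonnegative initial vector, the resulting stationary iteration reduces the energy error by the factor $1-1/(36J^4)$ in each step. A step costs $O(mJ+nJ^8\log^3(2nJ))$ operations. For nonsymmetric $A$, a two-step version has factor $1-c/J^{10}$ and uses $O(J^5)$ inner steps. A comparison theorem shows that cube-supported multilevel bases cannot replace the walks in this iteration for grid Laplacians in three or more dimensions. All bounds refer to exact arithmetic.

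**Keywords:** linear complementarity problem; preconditioner; modulus-based method; $H_+$-matrix; random walk; comparison theorem

## 1. Introduction

Given $A\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the linear complementarity problem LCP$(A,q)$ asks for $z\in\mathbb R^n$ with
$$z\ge0,\qquad v:=Az+q\ge0,\qquad z^\top v=0. \tag{1.1}$$
Obstacle problems, optimal stopping and American option pricing lead to (1.1) with an $H_+$-matrix. This means that $A=D-B$, where the diagonal part $D$ is positive and the spectral radius of $D^{-1}|B|$ is at most some $\rho<1$. We regard $\rho$ as given, let $m$ be the number of nonzero entries of $A$, and set
$$\kappa=\frac1{1-\rho},\qquad J=1+\lceil\log_2\kappa\rceil .$$

The modulus-based matrix splitting methods of Bai [1] and of Wu and Li [2] turn (1.1) into a fixed-point equation. The equation in [2] is $(\Omega+A)z=|(\Omega-A)z-q|-q$ with a positive diagonal $\Omega$, that is, $\min(\Omega z,v)=0$. For $\Omega=D$ and the Jacobi splitting it gives
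$$z^{k+1}=z^k-\min\bigl(z^k,\;D^{-1}(Az^k+q)\bigr). \tag{1.2}$$
This iteration can need on the order of $\kappa$ steps per digit.

Several authors have sought acceleration by a fixed preconditioner. Banded preconditioners appear in [3,4]. Dai et al. [5] proposed an elimination-type preconditioner acting on the columns $k$ with $q_k<0$. Yu, Yuan and Zhang [6], whose paper is our starting point, carried this $q$-dependent choice over to $H_+$-matrices. Their preconditioned equation amounts to
$$\min(P\Omega z,\;Pv)=0. \tag{1.3}$$

Equation (1.3) shows the basic difficulty: adding rows can destroy complementarity. For $A=\left(\begin{smallmatrix}2&-1\\-1&2\end{smallmatrix}\right)$ and $q=(-2,2)^\top$, the solution is $z=(1,0)^\top$, $v=(0,1)^\top$. The preconditioner of [6] is $P=\left(\begin{smallmatrix}1&0\\1/2&1\end{smallmatrix}\right)$, and the second component of (1.3) fails. One might conclude that a strong preconditioner has to know the active set, and hence $q$.

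We prove that it does not. We keep $Pv$, allow $P$ to have more rows than columns, and replace each entry of $P\Omega z$ by a multiple of the minimum of $z$ over the support of that row. For a symmetric $M$-matrix the iteration is
$$z^{k+1}=z^k-P^\top\min\bigl(\alpha(z^k),\;P(Az^k+q)\bigr),\qquad \alpha_a(z)=\omega_a\min_{i:\,P_{ai}>0}z_i, \tag{1.4}$$
where $P\ge0$ and the numbers $\omega_a>0$ do not depend on $q$. Our results are as follows.

- For every symmetric $H_+$-matrix, a signed version of (1.4) has global convergence factor at most $1-1/(36J^4)$ in the energy, at nearly linear cost per step (Theorems 4.1 and 5.1). If $A$ is also diagonally dominant, a randomized algorithm builds $P$ in nearly linear time.
- Deleting rows of this one matrix $P$ preconditions every principal submatrix of $A$, with condition number at most $36J^4$ (Corollary 4.2).
- For every $H_+$-matrix, a stationary two-step iteration with a $q$-independent preconditioner has factor $1-c/J^{10}$, where $c>0$ is absolute (Theorem 6.1). A step again has nearly linear cost, but our setup takes polynomial time.

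Here "nearly linear" means $m(J\log 2n)^{O(1)}$.

The closest earlier methods are the multilevel methods for obstacle problems. Restriction of the obstacle by minima is due to Mandel [7] and was developed by Kornhuber [8]. Convergence proofs by stable decompositions that respect the constraint are due to Tai [9] and to Badea, Tai and Wang [10]; see also [11]. The global bounds in this literature concern finite element meshes. They are polylogarithmic in the mesh size in two dimensions and deteriorate like a power of it in three. Our bound needs no mesh, and Theorem 7.1 explains why the usual bases must be abandoned.

For graph Laplacians, Chen, Peng and Wang [12] solve (1.1) in nearly linear time by a recursive algorithm that combines sparsification with nonlinear elimination. We do not improve their sequential bound. Vladu [13] needs $\tilde O(n^{1/3})$ Newton systems for symmetric $M$-matrices, and [14] gives a parallel algorithm for the related scaling problem. Our method is a fixed iteration with polylogarithmic parallel depth per step. It solves no linear system after the setup, and it extends to all $H_+$-matrices.

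We also borrow several tools: the double cover of [15], sparse repeated squaring [16,17], and the martingale decomposition of [18]. Stored random walks were used for Schur complements in [19]. The norm in Section 6 is of the type used for directed Laplacian linear systems in [20,21].

Section 2 collects auxiliary results. Section 3 defines the method, Section 4 proves its convergence, and Section 5 constructs the preconditioner. Section 6 treats nonsymmetric matrices. Section 7 contains the comparison theorem, and Section 8 concludes.

## 2. Preliminaries

Inequalities, moduli and minima of vectors are componentwise, and $t_\pm=\max(\pm t,0)$. For $l\le u$ we put $\operatorname{mid}(l,t,u)=\max(l,\min(t,u))$. We write $\preceq$ for the semidefinite order, $\|x\|_M^2=x^\top Mx$, and $\mathbf 1$ for the vector of ones. A symmetric matrix is *diagonally dominant* if $a_{ii}\ge\sum_{j\ne i}|a_{ij}|$ for all $i$.

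An LCP with an $H_+$-matrix or a positive definite matrix has a unique solution $z^*$ [22]. For positive diagonal $X,Y$, the substitution $z=Xz'$ turns LCP$(A,q)$ into LCP$(YAX,Yq)$.

**Lemma 2.1.** *Let $A$ be an $H_+$-matrix. After a scaling that does not depend on $q$, we may assume the following.*

1. *If $A$ is symmetric, then $A$ is diagonally dominant and $A\succeq D/\kappa$.*
2. *In general, $|B|\mathbf 1\le\rho'D\mathbf 1$ and $|B|^\top\mathbf 1\le\rho'D\mathbf 1$, where $\rho'=(1+\rho)/2$. In particular, $x^\top Ax\ge2^{-J}\|x\|_D^2$.*

*Proof.* By the Neumann series, $x=(\rho'I-D^{-1}|B|)^{-1}\mathbf 1$ is positive, and $|B|x\le\rho'Dx$. Define $y$ in the same way from $|B|^\top$, and take $X=\operatorname{diag}(x)$, $Y=\operatorname{diag}(y)$. This proves 2, since $1-\rho'\ge2^{-J}$. In the symmetric case $X=Y$, and $\|D^{-1/2}BD^{-1/2}\|\le\rho$ gives 1. $\square$

**Lemma 2.2** ([23, Corollary 7.5]). *Let $Z$ be a symmetric $r\times r$ matrix that is a function of finitely many independent random variables. Suppose that changing the $i$th variable always changes $Z$ by a matrix whose square is $\preceq V_i$, where $V_i$ is fixed. If $\|\sum_iV_i\|\le\sigma^2$, then*
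$$\Pr(\|Z-\mathbb EZ\|\ge t)\le2r\,e^{-t^2/(8\sigma^2)}.$$

**Lemma 2.3** ([24]). *If $F=\sum_lu_lu_l^\top$ with $u_l\in\mathbb R^n$, one can find in polynomial time weights $c_l\ge0$, only $O(n)$ of them nonzero, with $F\preceq\sum_lc_lu_lu_l^\top\preceq2F$.*

**Lemma 2.4** (Korpelevich; see [25, Section 12.1]). *In a Euclidean space, let $T$ be monotone and $1$-Lipschitz, let $\Pi$ be the projection onto a closed convex set, and let $z^*=\Pi(z^*-T(z^*))$. If $u=\Pi(z-\frac12T(z))$ and $z^+=\Pi(z-\frac12T(u))$, then*
$$\|z^+-z^*\|^2\le\|z-z^*\|^2-\tfrac34\|z-u\|^2 .$$

## 3. The walk-preconditioned modulus method

In Sections 3–5 we assume only that $A$ is symmetric and diagonally dominant, with positive diagonal $D$ and $A\succeq D/\kappa$. As before, $J=1+\lceil\log_2\kappa\rceil$. By Lemma 2.1, this covers all symmetric $H_+$-matrices.

Form a weighted graph on the vertices $0,\pm1,\dots,\pm n$. For each sign $\sigma$:

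- join $\sigma i$ to $\sigma\operatorname{sign}(b_{ij})j$ with weight $|b_{ij}|/2$, for $i<j$;
- join $\sigma i$ to $0$ with weight $\frac12(a_{ii}-\sum_j|b_{ij}|)$.

Omit edges of weight zero, and omit $0$ if it is isolated. Then add a loop at each vertex so that its weighted degree doubles, a loop being counted twice. Let $\mathcal L$ be the Laplacian, $\mathcal D$ the diagonal matrix of degrees, and $\mathcal E(g)=g^\top\mathcal Lg$. The vertices $\pm i$ have degree $a_{ii}$, and $\mathcal L\preceq\mathcal D$.

For $x\in\mathbb R^n$, define $\hat x(\pm i)=\pm x_i$ and $\hat x(0)=0$. Then
$$\mathcal E(\hat x)=\|x\|_A^2,\qquad \mathcal D^{-1}\mathcal L\hat x=\tfrac12\widehat{D^{-1}Ax}. \tag{3.1}$$

**Definition 3.1.** A *hierarchy* consists of finite families $\mathcal W_0,\dots,\mathcal W_J$ of walks $a$, with weights $\mu_a>0$, of the following kind.

- $\mathcal W_0$ consists of the vertices, weighted by their degrees.
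- $\mathcal W_1$ consists of the edges and loops, with their weights. The two *children* of an edge are its ends.
- For $j\ge1$, each $b\in\mathcal W_{j+1}$ is obtained by joining two walks of $\mathcal W_j$, its children, at a common end.
- If $n_{ab}\in\{0,1,2\}$ counts how often $a$ is a child of $b$, then
$$\sum_{b\in\mathcal W_{j+1}}n_{ab}\mu_b=\mu_a\qquad(a\in\mathcal W_j,\ 0\le j<J). \tag{3.2}$$

For a vertex, let $\ell_a$ be its unit vector. For any other walk, let $\ell_a$ be the sum of the vectors of its two children. The support of $\ell_a$ is the set of vertices visited by $a$. By induction,
$$\mathbf 1^\top\ell_a=2^j\quad(a\in\mathcal W_j),\qquad \sum_{a\in\mathcal W_j}\mu_a\ell_a=\mathcal D\mathbf 1. \tag{3.3}$$
For $j\ge1$, let $|\nabla_ag|$ be the absolute difference of $g$ at the two ends of $a$, and put $\mathcal E_j(g)=\sum_{a\in\mathcal W_j}\mu_a|\nabla_ag|^2$.

**Definition 3.2.** The hierarchy is *regular* if, for $1\le j\le J$ and every function $g$ on the vertices,
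$$\mathcal E_j(g)\le\tfrac98\mathcal E(g),\qquad \sum_{a\in\mathcal W_j}\mu_a\bigl(\ell_a^\top\mathcal D^{-1}\mathcal Lg\bigr)^2\le8\,\mathcal E(g). \tag{3.4}$$

The preconditioner $P$ has one row for each walk $a$ of the hierarchy that avoids $0$, namely
$$P_{ai}=\sqrt{\frac{\mu_a}{9J}}\;\frac{\ell_a(+i)-\ell_a(-i)}{2a_{ii}}. \tag{3.5}$$
With $\omega_a=\sqrt{9J\mu_a}/(J+1)$ and $\min\emptyset=\infty$, set
$$\alpha_a(z)=\omega_a\min\{z_i: a\text{ visits }+i\},\qquad \beta_a(z)=\omega_a\min\{z_i: a\text{ visits }-i\}.$$

**Method 3.1 (walk-preconditioned modulus, or WPM, method).** *Given a regular hierarchy and $z^0\ge0$, compute for $k=0,1,2,\dots$*
$$z^{k+1}=z^k-P^\top\operatorname{mid}\bigl(-\beta(z^k),\;P(Az^k+q),\;\alpha(z^k)\bigr). \tag{3.6}$$

The matrix $P$ is never formed.

**Algorithm 1** (one WPM step).

- **Step 1.** Compute $v=Az+q$.
- **Step 2.** From level $0$ up to level $J$, compute $\ell_a^\top\widehat{D^{-1}v}$ and the two minima of $z$ for each walk. Above level $0$, each is a sum or a minimum over the two children.
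- **Step 3.** Evaluate the function $\operatorname{mid}$ in (3.6).
- **Step 4.** Apply $P^\top$ by passing coefficients from each walk to its children, from level $J$ down to level $0$. Update $z$.

**Remark 3.1.** If the hierarchy has $N$ walks, a step takes $O(N)$ operations and has parallel depth $O(J\log N)$. Since $2\min(s,t)=s+t-|s-t|$, it consists only of fixed linear maps and moduli.

If $A$ is an $M$-matrix, a walk that avoids $0$ visits vertices of one sign only. Changing the sign of the negative rows then gives $P\ge0$ and turns (3.6) into (1.4).

## 4. Convergence analysis

Fix a regular hierarchy and put $K=36J^4$.

**Lemma 4.1.** *We have $\|P^\top\xi\|_A\le\|\xi\|$ for every $\xi$. If $z\ge0$ and $-\alpha(z)\le\xi\le\beta(z)$, then $z+P^\top\xi\ge0$.*

*Proof.* By (3.1) and (3.5),
$$(PAx)_a=\sqrt{\mu_a/(9J)}\;\ell_a^\top\mathcal D^{-1}\mathcal L\hat x.$$
Level $0$ contributes at most $\mathcal E(\hat x)/(9J)$ to $\|PAx\|^2$, because $\mathcal L\preceq\mathcal D$. By (3.4), each other level contributes at most $8\mathcal E(\hat x)/(9J)$. Hence $\|PAx\|\le\|x\|_A$, and the first claim follows by duality.

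Write $\xi_a=\sqrt{9J\mu_a}\,y_a$, so that
$$(P^\top\xi)_i=\frac1{2a_{ii}}\sum_a\mu_ay_a\bigl(\ell_a(+i)-\ell_a(-i)\bigr). \tag{4.1}$$
If $a$ visits $+i$, then $y_a\ge-z_i/(J+1)$. If $a$ visits $-i$, then $-y_a\ge-z_i/(J+1)$. By (3.3), each of the $J+1$ levels therefore contributes at least $-z_i/(J+1)$ to (4.1). $\square$

The next lemma decomposes any correction stably while respecting its signs.

**Lemma 4.2.** *For every $\delta\in\mathbb R^n$ there is a vector $\xi$ such that:*

1. *$P^\top\xi=\delta$ and $\|\xi\|^2\le K\|\delta\|_A^2$;*
2. *$\xi_a=0$ if $a$ visits a vertex $\pm i$ with $\delta_i=0$;*
3. *$-\alpha(z)\le\xi/(J+1)\le\beta(z)$ whenever $z\ge0$ and $z+\delta\ge0$.*

*Proof.* For a walk $a$, let $I_a$ be the smallest interval containing the values of $\hat\delta$ along $a$. Let $c_a$ be the point of $I_a$ nearest to zero. Define
$$y_a=\sum_b\frac{n_{ab}\mu_b}{\mu_a}(c_a-c_b)\quad(a\notin\mathcal W_J),\qquad y_a=c_a\quad(a\in\mathcal W_J),$$
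and put $\xi_a=\sqrt{9J\mu_a}\,y_a$.

*Signs.* If $a$ is a child of $b$, then $I_a\subset I_b$, so $c_b$ lies between $0$ and $c_a$. By (3.2), $y_a$ also lies between $0$ and $c_a$. Thus $y_a=0$ if $a$ visits a zero of $\hat\delta$. This includes the vertex $0$, and it proves 2.

Now let $z\ge0$ and $z+\delta\ge0$. If $a$ visits $+i$, then $c_a\ge\min(0,\delta_i)\ge-z_i$. If $a$ visits $-i$, then $c_a\le\max(0,-\delta_i)\le z_i$. This proves 3.

*Reconstruction.* Let $u_j=\sum_{a\in\mathcal W_j}\mu_ac_a\ell_a$ and $u_{J+1}=0$. By (3.2) and the definition of $\ell_b$,
$$\sum_{a\in\mathcal W_j}\mu_ay_a\ell_a=u_j-u_{j+1}.$$
Summing over $j$ gives $\sum_a\mu_ay_a\ell_a=u_0=\mathcal D\hat\delta$. By (4.1), $P^\top\xi=\delta$.

*Stability.* For a walk $a$ of level at least $1$, let $o_a$ be the largest distance from a value of $\hat\delta$ along $a$ to the nearer of its two end values. Then $o_a=0$ on $\mathcal W_1$, and $|I_a|\le2o_a+|\nabla_a\hat\delta|$. If $b$ has level at least $2$ and children $a,a'$, then
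$$o_b^2\le(o_a+|\nabla_a\hat\delta|)^2+(o_{a'}+|\nabla_{a'}\hat\delta|)^2 .$$
Put $O_j^2=\sum_{a\in\mathcal W_j}\mu_ao_a^2$. By (3.2) and the triangle inequality, $O_{j+1}\le O_j+\mathcal E_j(\hat\delta)^{1/2}$. Hence (3.4) gives
$$\sum_{b\in\mathcal W_j}\mu_b|I_b|^2\le\tfrac98(2j-1)^2\|\delta\|_A^2 .$$
Since $|c_a-c_b|\le|I_b|$, Jensen's inequality yields
$$\sum_{a\notin\mathcal W_J}\mu_ay_a^2\le2\sum_{j=1}^J\sum_{b\in\mathcal W_j}\mu_b|I_b|^2\le3J^3\|\delta\|_A^2 .$$
On the top level, $|c_a|\le|\hat\delta|$ at every visited vertex. So (3.3) gives
$$\sum_{a\in\mathcal W_J}\mu_ac_a^2\le2^{-J}\|\hat\delta\|_{\mathcal D}^2=2^{1-J}\|\delta\|_D^2\le\|\delta\|_A^2 .$$
Therefore $\|\xi\|^2\le9J\cdot4J^3\|\delta\|_A^2$. $\square$

The solution $z^*$ minimizes the energy $f(z)=\frac12z^\top Az+q^\top z$ over $z\ge0$.

**Theorem 4.1.** *Let $A$ be as in Section 3, and let the hierarchy be regular. For every $q\in\mathbb R^n$ and every $z^0\ge0$, the iterates of Method 3.1 are nonnegative and satisfy*
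$$f(z^{k+1})-f(z^*)\le\Bigl(1-\frac1{36J^4}\Bigr)\bigl(f(z^k)-f(z^*)\bigr).$$

*Proof.* Let $z=z^k\ge0$ and $v=Az+q$. We have $z^{k+1}=z+P^\top\xi^+$, where $\xi^+$ minimizes
$$Q(\xi)=(Pv)^\top\xi+\tfrac12\|\xi\|^2\qquad\text{over}\qquad-\alpha(z)\le\xi\le\beta(z).$$
Lemma 4.1 gives $z^{k+1}\ge0$ and $f(z^{k+1})\le f(z)+Q(\xi^+)$.

Take $\xi$ from Lemma 4.2 with $\delta=z^*-z$. The vector $\xi/K$ is feasible because $K\ge J+1$. Hence
$$Q(\xi^+)\le Q(\xi/K)\le\frac1K\Bigl(v^\top\delta+\tfrac12\|\delta\|_A^2\Bigr)=\frac{f(z^*)-f(z)}K .\qquad\square$$

**Corollary 4.1.** *Let $z\in\mathbb R^n$ be arbitrary, and start Method 3.1 at $z^0=(z-\frac12D^{-1}(Az+q))_+$. Then*
$$\|z^k-z^*\|_A^2\le2\kappa(1-1/K)^k\|z-z^*\|_A^2 .$$

*Proof.* The vector $z^0$ minimizes $f(z)+(Az+q)^\top(x-z)+\|x-z\|_D^2$ over $x\ge0$. This function majorizes $f(x)$ because $A\preceq2D$. Comparing with $x=z^*$ gives
$$f(z^0)-f(z^*)\le\|z-z^*\|_D^2\le\kappa\|z-z^*\|_A^2.$$
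Now use Theorem 4.1 and the inequality $f(x)-f(z^*)\ge\frac12\|x-z^*\|_A^2$ for $x\ge0$. $\square$

**Corollary 4.2.** *For a nonempty index set $S$, let $P_S$ consist of the columns $S$ of those rows of $P$ whose walks stay in $\{\pm i:i\in S\}$. Then, simultaneously for all $S$,*
$$K^{-1}A_{SS}^{-1}\preceq P_S^\top P_S\preceq A_{SS}^{-1}.$$

*Proof.* The upper bound follows from Lemma 4.1. For $x\in\mathbb R^S$, apply Lemma 4.2 to $\delta=A_{SS}^{-1}x$, extended by zero. Then $\xi$ is supported on the rows of $P_S$, and
$$\|\delta\|_A^2=\xi^\top P_Sx\le\sqrt K\,\|\delta\|_A\|P_Sx\|.\qquad\square$$

## 5. Construction of the preconditioner

Joining all pairs of walks with a common end would make the hierarchy far too large. Even a constant growth factor per level would cost a power of $\kappa$. We need a pairing that satisfies (3.2) exactly and increases the number of walks only additively.

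Consider a weighted multigraph with $\nu$ vertices, $N$ edges and positive degrees $d(u)$. Each edge $a$ has two *half-edges* $h,\bar h$. They have weight $\mu_h=\mu_{\bar h}=\mu_a$ and are rooted at the ends $r(h),r(\bar h)$ of $a$.

A *pairing* is a list of triples $b=(h,h',\mu_b)$ with $r(h)=r(h')$ that satisfies (3.2). Here $n_{ab}$ counts the entries among $h,h'$ that belong to $a$. Each triple defines a new edge of weight $\mu_b$ from $r(\bar h)$ to $r(\bar h')$.

**Lemma 5.1.** *Let $0<\varepsilon\le1/40$. Let $\phi_h$ be vectors of dimension at most $2\nu$ with $\sum_h\mu_h\phi_h\phi_h^\top\preceq I$, and put $\Phi_u=\sum_{r(h)=u}\mu_h\phi_h$. There is a pairing with at most $N+O(\nu\varepsilon^{-6}\log^3(\nu/\varepsilon))$ triples such that the new degrees are at least $\frac25d(u)$ and*
$$\Bigl\|\sum_b\mu_b(\phi_h\phi_{h'}^\top+\phi_{h'}\phi_h^\top)-\frac12\sum_u\frac{\Phi_u\Phi_u^\top}{d(u)}\Bigr\|\le\varepsilon . \tag{5.1}$$

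*Proof.* It suffices to obtain $O(\varepsilon)$ in (5.1) and then rescale $\varepsilon$.

Let $e_u$ denote a unit vector, and put $\psi_h=(\phi_h,\;e_{r(h)}/\sqrt{d(r(h))})$. The matrix $\Psi=\sum_h\mu_h\psi_h\psi_h^\top$ satisfies $\Psi\preceq2I$ and $\operatorname{tr}\Psi\le3\nu$. Take numbers
$$\lambda_a\ge\mu_a(\|\psi_h\|^2+\|\psi_{\bar h}\|^2),\qquad\sum_a\lambda_a=O(\nu). \tag{5.2}$$
With a large constant $C$, set
$$\Lambda=C\log(\nu/\varepsilon),\qquad\Delta=\lceil\Lambda/\varepsilon^2\rceil,\qquad\tau=\varepsilon^2/(\Delta\Lambda).$$
Below, "with high probability" means with probability at least $1-(\varepsilon/\nu)^2$.

*Step 1: choosing an end.* Split each edge into $\lceil\lambda_a/\tau\rceil$ equal copies, dividing both $\mu_a$ and $\lambda_a$ among them. There are at most $N+O(\nu/\tau)$ copies. Select one half-edge of each copy, uniformly and independently.

The sum of $\mu_h\psi_h\psi_h^\top$ over the selected half-edges has mean $\Psi/2$. Changing one choice changes it by a matrix whose square is $\preceq2\tau\mu_h(\psi_h\psi_h^\top+\psi_{\bar h}\psi_{\bar h}^\top)$. By Lemma 2.2 with $\sigma^2=4\tau$, the sum is within $\varepsilon$ of $\Psi/2$ with high probability.

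Let $\gamma_u$ and $\Phi_u'$ be the sums of $\mu_h$ and $\mu_h\phi_h$ over the selected half-edges at $u$. Let $T$ and $T'$ have the columns $\Phi_u/\sqrt{d(u)}$ and $\Phi_u'/\sqrt{d(u)}$. The blocks of the preceding estimate give
$$|\gamma_u/d(u)-\tfrac12|\le\varepsilon,\qquad\|T'-\tfrac12T\|\le\varepsilon.$$
Also $\|T\|\le1$ by the Cauchy–Schwarz inequality. Therefore
$$\Bigl\|\sum_u\gamma_u^{-1}\Phi_u'\Phi_u'^\top-\tfrac12TT^\top\Bigr\|=O(\varepsilon). \tag{5.3}$$
We shall pair the selected half-edges among themselves, using their full weights. Then (3.2) holds, and the new degrees are $d(u)-\gamma_u\ge\frac25d(u)$.

*Step 2: forming equal cells.* Lay out the selected half-edges at $u$ as consecutive intervals of lengths $\mu_h$, sorted by the density $\lambda/\mu$. Let $\lambda(u)$ be the total mass of this density, and put $k=k_u=\lceil\lambda(u)/\tau+1/\varepsilon\rceil+1$.

Remove two end pieces of total length $\gamma_u/k$ and total mass $\lambda(u)/k$. They exist by the intermediate value theorem, since the density is monotone. What remains is an interval with the same mean density, so we can repeat. We obtain $k$ *cells* of equal length and of mass at most $\tau$, each made of at most two intervals.

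Regard $\phi$ as a step function on the cells, and let $G_i=\int_{\text{cell }i}\phi\phi^\top$. Then $\|G_i\|\le\tau$. The sum of the $G_i$ over all cells at all vertices is $\preceq I$.

*Step 3: gluing.* At each $u$, number the cells modulo $k$ and choose independent uniform shifts $s_1,\dots,s_\Delta\in\{1,\dots,k-1\}$. Let $H_u$ be the average of the $2\Delta$ cyclic shift matrices by $\pm s_l$. Its nontrivial eigenvalues are $\Delta^{-1}\sum_l\cos(2\pi s_lt/k)$ for $0<t<k$, and each has mean $-1/(k-1)$. By Hoeffding's inequality, with high probability
$$\|H_u-\mathbf 1\mathbf 1^\top/k\|\le2\varepsilon\quad\text{for all }u.$$
This is the standard random Cayley expander [26]. Fix such shifts.

Close each cell into a circle and rotate it by an independent uniform angle. Cut it into $2\Delta$ equal arcs. Glue arc $2l-1$ of cell $i$ isometrically to arc $2l$ of cell $i+s_l$, and write $t^*$ for the point glued to $t$.

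On each glued pair of arcs, every maximal interval on which both half-edges $h,h'$ are constant gives a triple, with $\mu_b$ equal to its length. Each breakpoint lies in only one glued pair. So the number of triples at $u$ is at most the number of selected half-edges plus $(\Delta+2)k_u$. The total is at most $N+O(\Delta\nu/\tau)$, as required.

*Step 4: estimating the error.* The first sum in (5.1) equals $Z=\int\phi(t)\phi(t^*)^\top dt$. Let $\bar\phi_i$ be the mean of $\phi$ on cell $i$. Glued cells are distinct and rotate independently, so
$$\mathbb EZ=\sum_u\frac{\gamma_u}{k_u}\sum_{i,i'}(H_u)_{ii'}\bar\phi_i\bar\phi_{i'}^\top .$$
Replacing $H_u$ by $\mathbf 1\mathbf 1^\top/k_u$ gives the first sum in (5.3). This replacement has error at most $2\varepsilon$, because $(\gamma_u/k_u)\bar\phi_i\bar\phi_i^\top\preceq G_i$.

Changing the angle of cell $i$ replaces $\phi$ there by some $\tilde\phi$. It changes $Z$ by $X+X^\top$, where
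$$X=\int_{\text{cell }i}(\tilde\phi(t)-\phi(t))\phi(t^*)^\top dt.$$
Let $G_i'$ be the sum of $G_{i'}$ over the at most $2\Delta$ cells glued to $i$. The Cauchy–Schwarz inequality gives $XX^\top\preceq4\|G_i'\|G_i$ and $X^\top X\preceq4\|G_i\|G_i'$. Hence
$$(X+X^\top)^2\preceq2XX^\top+2X^\top X\preceq16\Delta\tau G_i+8\tau G_i' .$$
Lemma 2.2 applies with $\sigma^2=32\Delta\tau=32\varepsilon^2/\Lambda$. It gives $\|Z-\mathbb EZ\|\le\varepsilon$ with high probability. Together with (5.3), this proves the lemma. $\square$

**Theorem 5.1.** *Every matrix $A$ as in Section 3 has a regular hierarchy with*
$$O\bigl(mJ+nJ^8\log^3(2nJ)\bigr)$$
*walks. A randomized algorithm constructs one with probability at least $0.9$ in $m(J\log2n)^{O(1)}$ arithmetic operations.*

*Proof.* Put $\varepsilon=1/(40J)$. View $\mathcal W_j$, for $j\ge1$, as a multigraph in which each walk is an edge between its ends. Let $\mathcal L_j$ be its Laplacian and $\mathcal D_j$ its degree matrix. For a function $\chi$ on its half-edges, write
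$$\|\chi\|_j^2=\sum_h\mu_h\chi_h^2,\qquad(\operatorname{div}\chi)(u)=\sum_{r(h)=u}\mu_h\chi_h .$$
For functions $g,p$ on the vertices and a half-edge $h$ of $a$, define
$$s_h(g)=\tfrac12\ell_a^\top\mathcal D^{-1}\mathcal Lg,\qquad\nabla_hp=p(r(h))-p(r(\bar h)).$$
Then $\operatorname{div}\nabla p=\mathcal L_jp$. Under $h\mapsto\bar h$, the function $s$ is even and $\nabla p$ is odd. Thus
$$\|s(g)+\nabla p\|_j^2=\|s(g)\|_j^2+2\mathcal E_j(p). \tag{5.4}$$

We maintain three properties for $j=1,\dots,J$:

- **(a)** $\mathcal L_j\preceq\frac32\mathcal D_j$, and all degrees are positive.
- **(b)** $\mathcal E_j\le(1+2\varepsilon)^{j-1}\mathcal E$.
- **(c)** For every $g$ there is a $p$ such that $\chi=s(g)+\nabla p$ satisfies $\operatorname{div}\chi=0$ and $\|\chi\|_j\le R_j\mathcal E(g)^{1/2}$, where $R_j=\sqrt2+19\varepsilon(j-1)\le2$.

Property (b) gives the first inequality in (3.4). Property (c) and (5.4) give the second.

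*The first level.* Properties (a) and (b) are clear. For (c), put $g'=\mathcal D^{-1}\mathcal Lg$ and $p=\frac12g'-g$. Then $\chi_h=g'(r(h))-\nabla_hg$. Since $g'(u)$ is the weighted mean of $\nabla_hg$ at $u$, we have $\operatorname{div}\chi=0$ and $\|\chi\|_1^2\le2\mathcal E(g)$.

*The next level.* Give pairs $(g,p)$ the seminorm
$$[g,p]^2=4\mathcal E(g)+2\mathcal E_j(p).$$
By (c) and (5.4), the map $(g,p)\mapsto s(g)+\nabla p$ has norm at most $1$. Let $\phi_h$ represent its value at $h$ in orthonormal coordinates of the quotient by the null space. Lemma 5.1 gives a pairing, which defines $\mathcal W_{j+1}$.

Put $\Gamma(\chi,\chi')=\sum_b\mu_b(\chi_h\chi'_{h'}+\chi_{h'}\chi'_h)$. For $\chi=s(g)+\nabla p$ and $\chi'=s(g')+\nabla p'$ with arbitrary $g,p,g',p'$, (5.1) says
$$\bigl|\Gamma(\chi,\chi')-\tfrac12(\operatorname{div}\chi)^\top\mathcal D_j^{-1}\operatorname{div}\chi'\bigr|\le\varepsilon\,[g,p]\,[g',p']. \tag{5.5}$$

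*Properties (a) and (b).* By (3.2),
$$\mathcal E_{j+1}(p)=\sum_b\mu_b(\nabla_hp-\nabla_{h'}p)^2=\mathcal E_j(p)-\Gamma(\nabla p,\nabla p).$$
So (5.5) gives
$$-2\varepsilon\mathcal L_j\preceq\mathcal L_{j+1}-\bigl(\mathcal L_j-\tfrac12\mathcal L_j\mathcal D_j^{-1}\mathcal L_j\bigr)\preceq2\varepsilon\mathcal L_j .$$
This proves (b). Using (a) at level $j$ and $t-t^2/2\le1/2$, we also obtain
$$\tfrac15\mathcal L_j\preceq\mathcal L_{j+1}\preceq(\tfrac12+3\varepsilon)\mathcal D_j\preceq\tfrac32\mathcal D_{j+1}. \tag{5.6}$$

*Property (c).* If $\mathcal E(g)=0$, take $p=0$. Otherwise normalize $\mathcal E(g)=1$ and take $p,\chi$ from level $j$. By (5.4), $[g,\pm p]^2\le8$.

Let $\chi^+=s(g)+\nabla p$ on level $j+1$, with the same $p$. On the two half-edges of $b=(h,h',\mu_b)$, it has the values $\chi_{\bar h}+\chi_{h'}$ and $\chi_{\bar h'}+\chi_h$. Since $\operatorname{div}\chi=0$, (3.2) and (5.5) give
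$$\|\chi^+\|_{j+1}^2=\|\chi\|_j^2+2\Gamma(s(g)-\nabla p,\chi)\le R_j^2+16\varepsilon .$$
For any $p'$, substituting $p'(r(\bar h))=p'(r(h'))-\nabla_hp'$ in the term containing $\chi_{h'}$, and symmetrically in the term containing $\chi_h$, gives
$$p'^\top\operatorname{div}\chi^+=p'^\top\operatorname{div}\chi-\Gamma(\nabla p',\chi)=-\Gamma(\nabla p',\chi).$$
By (5.5) and (5.6), this is at most $\varepsilon(80\mathcal E_{j+1}(p'))^{1/2}$ in modulus. Hence $\operatorname{div}\chi^+=\mathcal L_{j+1}p_0$ for some $p_0$ with $\mathcal E_{j+1}(p_0)\le80\varepsilon^2$.

The function $\chi^+-\nabla p_0$ has zero divergence. Its norm is at most
$$(R_j^2+16\varepsilon)^{1/2}+\sqrt{160}\,\varepsilon\le R_j+19\varepsilon.$$
This completes the induction.

*Size and time.* Level $1$ has $O(m)$ walks, and each pairing adds at most $O(nJ^6\log^3(2nJ))$. Summing over the levels gives the size bound.

The random construction in Lemma 5.1 uses only the numbers $\lambda_a$, sorting and searching. For a walk $a$ with half-edge $h$,
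$$\|\phi_h\|^2=\tfrac1{16}\mathcal E(\mathcal D^{-1}\ell_a)+\tfrac12\mathcal R_a,$$
where $\mathcal R_a$ is the effective resistance between the ends of $a$ in $\mathcal W_j$.

Both terms can be estimated within a factor $2$, for all $a$ and with high probability, from logarithmically many Johnson–Lindenstrauss projections. For the first term, a projection costs one upward pass as in Algorithm 1. For the second, it costs one Laplacian solve, as in [27]. Inverse polynomial accuracy in the energy norm suffices, and such a solve takes nearly linear time [28]. These estimates give (5.2). A union bound over the levels finishes the proof. $\square$

## 6. Nonsymmetric $H_+$-matrices

Let $A$ be scaled as in Lemma 2.1(2). Write
$$\langle x,y\rangle=x^\top Dy,\qquad W=D^{-1}B,\qquad W^*=D^{-1}B^\top.$$
The matrices $W$ and $W^*$ are mutually adjoint contractions for $\|\cdot\|_D$. Define a symmetric matrix $F$ by
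$$\|x\|_F^2=\sum_{k=0}^{J-1}2^{-k}\langle x,(I-W^{2^k})x\rangle+2^{1-J}\|x\|_D^2 . \tag{6.1}$$
The $i$th row and column sums of $|DW^t|$ are at most $a_{ii}$. Hence $F$ is diagonally dominant, and $2^{1-J}D\preceq F\preceq5D$.

The second part of the following lemma shows that $F$ preconditions $A$ uniformly over all active sets.

**Lemma 6.1.** *For all $x,y$ we have $|x^\top Ay|\le\|x\|_F\|y\|_F$. If $e_iw_i\ge0$ for every $i$, then*
$$\|e\|_F\le90J^5\,\|Ae+w\|_{F^{-1}} .$$

*Proof.* Iterating the identity $I-U=\frac12(I-U)^2+\frac12(I-U^2)$ gives
$$I-W=\sum_{k<J}2^{-k-1}(I-W^{2^k})^2+2^{-J}(I-W^{2^J}).$$
For a contraction $U$, both $\|(I-U)x\|_D^2$ and $\|(I-U^*)x\|_D^2$ are at most $2\langle x,(I-U)x\rangle$. The Cauchy–Schwarz inequality now proves the first claim.

For the second claim, put $g=D^{-1}(Ae+w)$, $\theta=\|Ae+w\|_{F^{-1}}$ and $E=e^\top Ae$. Then
$$|\langle g,x\rangle|\le\theta\|x\|_F,\qquad2^{-J}\|e\|_D^2\le E\le\theta\|e\|_F . \tag{6.2}$$

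*A stationary chain.* On the states $0,\pm1,\dots,\pm n$, define the following flows for each sign $\sigma$:

- $|b_{ij}|/2$ from $\sigma i$ to $\sigma\operatorname{sign}(b_{ij})j$;
- $\frac12(a_{ii}-\sum_j|b_{ij}|)$ from $\sigma i$ to $0$;
- $\frac12(a_{jj}-\sum_i|b_{ij}|)$ from $0$ to $\sigma j$.

Inflow equals outflow at each state. So these flows define a stationary Markov chain $(X_t)$ whose finite invariant measure gives mass $a_{ii}/2$ to $\pm i$. We leave this measure unnormalized and write $\|\cdot\|_2$ for the $L^2$ norm on paths.

We have $\|\hat x(X_t)\|_2=\|x\|_D$. Given $X_t$, the conditional means of $\hat x(X_{t+1})$ and $\hat x(X_{t-1})$ are $\widehat{Wx}(X_t)$ and $\widehat{W^*x}(X_t)$.

*Sums along the chain.* For $k<J$, let $T_k=\sum_{t<2^k}W^t$. Its norm is at most $2^k$, and $(I-W^{2^i})T_k=T_i(I-W^{2^k})$. Thus (6.1) gives
$$\|T_kx\|_F^2\le4J2^k\|x\|_D^2,$$
and the same holds for $T_k^*$. By (6.2) and duality, both $\|T_kg\|_D^2$ and $\|T_k^*g\|_D^2$ are at most $4J2^k\theta^2$.

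Let $S_t=\sum_{s<t}\hat g(X_s)$. Conditioning on $X_{2^k-1}$ gives
$$\|S_{2^{k+1}}\|_2^2=2\|S_{2^k}\|_2^2+2\langle T_k^*g,WT_kg\rangle .$$
By induction, $2^{-k}\|S_{2^k}\|_2^2\le4J^2\theta^2$ for $k<J$. Now set
$$Y_t=S_t+\sum_{s<t}\bigl(\widehat{We}(X_s)-\hat e(X_{s+1})\bigr).$$
The added terms are martingale differences with squared norm $\|e\|_D^2-\|We\|_D^2\le2E$. Hence
$$2^{-k/2}\|Y_{2^k}\|_2\le\Theta:=2J\theta+\sqrt{2E}\qquad(k<J).$$

Let $M_k=\max_{t\le2^k}|Y_t|$, and let $M_k'$ be the same functional of the path shifted by $2^k$. Then $M_{k+1}\le(M_k^2+M_k'^2)^{1/2}+|Y_{2^k}|$. As in the Rademacher–Menshov inequality, induction gives
$$2^{-k/2}\|M_k\|_2\le J\Theta\qquad(k<J).$$

*The sign condition.* Since $e=We+g-D^{-1}w$, we have
$$\hat e(X_s)\le\hat e(X_{s+1})+Y_{s+1}-Y_s\qquad\text{whenever }\hat e(X_s)>0.$$
Sum this up to the first time at which $\hat e\le0$, or up to time $2^k$ if that comes first. We obtain
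$$Z_k:=\hat e(X_0)_+-\hat e(X_{2^k})_+\le M_k .$$
Thus $\zeta_k^\pm:=2^{-k/2}\|(Z_k)_\pm\|_2$ satisfy $\zeta_k^+\le J\Theta$ for $k<J$.

Stationarity bounds the other sign. For real $s,t$,
$$(s_-^2+t_-^2)^{1/2}\le(s+t)_-+(s_+^2+t_+^2)^{1/2}.$$
Apply this to $Z_k$ and its shift by $2^k$, whose sum is $Z_{k+1}$. It gives $\zeta_k^-\le\zeta_{k+1}^-+\zeta_k^+$. By (6.2), $\zeta_J^-\le2^{-J/2}\|e\|_D\le\Theta$. Therefore $\zeta_k^++\zeta_k^-\le3J^2\Theta$ for $k<J$.

The same argument applies to the negative part of $\hat e$. Consequently,
$$2^{-k}\langle e,(I-W^{2^k})e\rangle=2^{-k-1}\|\hat e(X_0)-\hat e(X_{2^k})\|_2^2\le18J^4\Theta^2 .$$
Summing over $k$ and using (6.2),
$$\|e\|_F^2\le19J^5\Theta^2\le152J^7\theta^2+76J^5\theta\|e\|_F .$$
This implies $\|e\|_F\le90J^5\theta$. $\square$

A diagonally dominant symmetric matrix is a nonnegative combination of matrices $uu^\top$, where $u$ is a unit coordinate vector or a sum or difference of two. Lemma 2.3 therefore gives a diagonally dominant $G$ with $O(n)$ nonzero entries and $F\preceq G\preceq2F$.

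Since $G\succeq\operatorname{diag}(G)/(5\cdot2^J)$, Sections 3–5 apply to $G$ with $J+4$ in place of $J$. The scaling, the matrix $G$ and a regular hierarchy for $G$ can be computed from $A$ and $\rho$ in randomized time polynomial in $n$ and $J$.

**Method 6.1 (two-step WPM method).** *Fix an integer $t$. Given $z^k$, let $\mathcal S(x)$ be the result of the procedure of Corollary 4.1, started from $z^k$ and run for $t$ steps on*
$$\mathrm{LCP}\bigl(G,\ \tfrac12(Ax+q)-Gz^k\bigr).$$
*Set $z^{k+1/2}=\mathcal S(z^k)$ and $z^{k+1}=\mathcal S(z^{k+1/2})$.*

**Theorem 6.1.** *Let $A$ be an $H_+$-matrix, scaled as in Lemma 2.1(2). There are an absolute constant $c>0$ and a choice $t=O(J^5)$ such that, for every $q$ and every $z^0$, Method 6.1 satisfies*
$$\|z^{k+1}-z^*\|_G\le\Bigl(1-\frac c{J^{10}}\Bigr)\|z^k-z^*\|_G .$$
*One step costs $O(m+nJ^{13}\log^3(2nJ))$ operations.*

*Proof.* Put $z=z^k$, $R=\|z-z^*\|_G$ and $C=180J^5$. Lemma 6.1 holds for $G$ with the constant $C$ in place of $90J^5$. In particular, $T(x)=G^{-1}(Ax+q)$ is $1$-Lipschitz for $\|\cdot\|_G$. It is monotone by Lemma 2.1.

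The exact solution $\mathcal S_0(x)$ of the inner problem is the $G$-projection of $z-\frac12T(x)$ onto the nonnegative orthant. Let $u=\mathcal S_0(z)$ and $z^+=\mathcal S_0(u)$.

The vector $v'=2G(u-z)+Az+q$ is nonnegative and complementary to $u$. Put $v^*=Az^*+q$, $e=u-z^*$ and $w=v^*-v'$. Then
$$e_iw_i=u_iv_i^*+z_i^*v_i'\ge0,\qquad Ae+w=(A-2G)(u-z).$$
Hence $\|e\|_G\le3C\|u-z\|_G$, and so $R\le4C\|u-z\|_G$. Lemma 2.4 now gives
$$\|z^+-z^*\|_G\le\Bigl(1-\frac1{50C^2}\Bigr)R,\qquad\|u-z\|_G\le2R,\qquad\|z^+-z\|_G\le2R .$$

Let $\eta=1/(400C^2)$. By Corollary 4.1, some $t=O(J^5)$ ensures
$$\|\mathcal S(x)-\mathcal S_0(x)\|_G\le\eta\|z-\mathcal S_0(x)\|_G\qquad\text{for all }x.$$
Then $\|z^{k+1/2}-u\|_G\le2\eta R$. Since $\mathcal S_0$ is $\frac12$-Lipschitz, $\|\mathcal S_0(z^{k+1/2})-z^+\|_G\le\eta R$. The second inner solve adds at most $3\eta R$.

Thus $\|z^{k+1}-z^*\|_G\le(1-1/(100C^2))R$. The cost follows from Theorem 5.1 applied to $G$. $\square$

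## 7. A comparison theorem between walks and multilevel bases

Let $A$ be the $(2d+1)$-point Dirichlet Laplacian on the grid $\{1,\dots,M\}^d$. Here $\rho=\cos\frac\pi{M+1}$, so $J=O(\log M)$. Method 3.1 therefore needs $O(\log^4M)$ steps per digit in every dimension.

The classical choice for the rows of $P$ would be the multilinear nodal functions of nested grids. Each of these is nonnegative and has a cube of grid points as its support. The next theorem rules out every such choice. Its active set is a discrete version of the perforated domain of [29].

**Theorem 7.1.** *Let $d\ge3$ and let $M$ be sufficiently large. Let $P\ge0$ satisfy $PAP^\top\preceq I$, and suppose that the support of each row is a cube of grid points. For any weights $\omega_a>0$, there are $q$ and $z^0\ge0$ with $z^0\ne z^*$ such that iteration (1.4) satisfies*
$$\|z^k-z^*\|_A\ge\bigl(1-C_dM^{-2+4/d}\bigr)^k\|z^0-z^*\|_A\qquad(k\ge0),$$
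*where $C_d$ depends only on $d$.*

*Proof.* Put $s=\lceil M^{2/d}\rceil$. Call a grid point a *hole* if all its coordinates are multiples of $s$. There are at most $M^{d-2}$ holes. Let $S$ be the set of the other points. Choose $q$ so that $z^*=\mathbf 1_S$ and $Az^*+q=\mathbf 1-\mathbf 1_S$.

Let $z$ be close to $z^*$ and vanish on the holes. A row that meets a hole has $\alpha_a(z)=0<(P(Az+q))_a$, so it contributes nothing to (1.4). For every other row, the minimum equals $(P(Az+q))_a$. Let $P_S$ consist of these other rows, restricted to $S$. The error on $S$ is then multiplied by $I-P_S^\top P_SA_{SS}$.

We take as initial error a small eigenvector for the least eigenvalue of $P_S^\top P_SA_{SS}$. This eigenvalue lies in $[0,1]$ and is at most
$$\frac{\|P_S\mathbf 1\|^2}{\mathbf 1^\top A_{SS}^{-1}\mathbf 1}. \tag{7.1}$$

A cube without holes has side less than $s$. So each row of $P_S$ is supported in one of $O((M/s)^d)$ cubes $Q$ of side $2s$, intersected with the grid. Hölder's inequality and the discrete Sobolev inequality $\|x\|_{2d/(d-2)}^2=O(\|x\|_A^2)$ give
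$$\|P\mathbf 1_Q\|^2\le\mathbf 1_Q^\top A^{-1}\mathbf 1_Q=O(s^{d+2}).$$
Hence the numerator of (7.1) is $O(s^2M^d)$.

Let $x$ be the grid function $\prod_l\sin\frac{\pi i_l}{M+1}$, set to zero on the holes. Then $\mathbf 1^\top x\ge c_dM^d$ and $\|x\|_A^2=O(M^{d-2})$. The denominator of (7.1) is at least $(\mathbf 1^\top x)^2/\|x\|_A^2\ge c_d'M^{d+2}$. Thus (7.1) is $O(s^2/M^2)=O(M^{-2+4/d})$. $\square$

In three dimensions, cube-supported rows thus need at least on the order of $M^{2/3}$ steps per digit in the worst case, against $O(\log^4M)$ for walks. A single hole blocks every cube that contains it, whereas most long walks pass it by. The theorem concerns iteration (1.4). It does not cover multigrid methods that truncate their basis according to the current active set.

## 8. Conclusions

A preconditioner for the LCP of an $H_+$-matrix need not depend on $q$. One rectangular preconditioner, built from walks and combined with minima along them, gives a stationary modulus iteration whose iteration count per digit is polylogarithmic in $1/(1-\rho)$, at nearly linear cost per step. In the symmetric case, it also preconditions all principal submatrices at once.

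These results are theoretical, and we report no numerical experiments. The logarithmic exponents are large, especially in the nonsymmetric case, where we have proved only a polynomial bound for the setup. Reducing them is the next step towards a practical solver.
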